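# Near-Optimal Action Pruning for Temporal Logic Constraints During Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in which every episode must satisfy a bounded temporal logic constraint with a desired probability. We give an offline action pruning that provides this guarantee for every learner whenever the prior information allows it. The pruning judges actions against a shortened deadline, and it blocks a policy with probability at most a constant times that policy's worst-case risk of missing this deadline. Although it has no memory, it matches all history-dependent shields up to absolute constants in every MDP with known transitions. When the expected completion time has bounded one-step fluctuations, shortening an episode of length $T$ by $O(\sqrt T)$ steps suffices, also under uncertain transitions. The leading constant is optimal as the risk tends to zero. We also show that the pruning guarantee of Aksaray, Yazıcıoğlu and Asarkaya is false as stated, and we determine its sharp correction.

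## I. Introduction

An agent that learns during its mission must respect the mission's constraints before it has learned anything. A common way to arrange this in reinforcement learning (RL) is a shield, which overrides some of the learner's actions [2]. For probabilistic constraints, the simplest shields test each action against a local risk threshold [3]. Local tests need not give a global guarantee [4], and the usual repair is a union bound over the horizon [5]. One can also search for action sets under which all policies are feasible [6].

Aksaray, Yazıcıoğlu and Asarkaya [1] considered bounded temporal logic (TL) constraints that must hold with probability $Pr_{des}$ in every episode. They prune actions using a binomial bound, assuming that the distance to acceptance grows by at most one per step. Lin et al. [7] replaced this bound by robust dynamic programming. In their method, a triggered backup policy keeps control until the task is decided or a preselected checkpoint is reached. The method in [8] switches between whole-episode policies and gives a guarantee with high confidence. These theorems do not bound how much the learner loses.

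Two recent results delimit what is possible. Hamel-De le Court et al. [9] obtain both safety and optimal reward in uncertain Markov Decision Processes (MDPs). To do so they change the learning problem: the learner carries a real-valued risk budget and distributes it among successor states. For shields that filter the actions of an unchanged learner, Heck et al. [4] prove that one cannot in general be safe and also allow all safe policies. This leaves the question of how close such a shield can come, and whether it needs memory.

We answer this question for tasks with a deadline. The results differ from earlier work as follows:

1. Our pruning drops the distance assumption of [1], works under a necessary and sufficient condition, and may return control to the learner arbitrarily often. It also bounds the interference with every policy (Theorem 1). The condition itself is the one used in [7].
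2. In every MDP with known transitions, memory and randomization improve on this pruning by at most absolute constant factors (Theorem 2).
3. We bound the required shortening of the deadline, and give a matching lower bound for all shields (Theorem 3).
4. The worst-case satisfaction probability of the algorithm in [1] tends to zero as $T$ grows. Its local threshold must be $Pr_{des}^{(1+o(1))/(\ln T\ln\ln T)}$ in place of $Pr_{des}$ (Theorem 4).

We do not claim more reward than the budget-augmented learner of [9]. Our learner keeps the finite state and action spaces of [1].

## II. Preliminaries: Temporal Logic

Let $AP$ be a set of atomic propositions. A bounded TL formula $\phi$, for example in Time Window Temporal Logic (TWTL) [10], is represented by a total deterministic automaton $(Q,q_{init},2^{AP},\delta,F_{\mathcal A})$ whose accepting states are absorbing. The automaton may encode $\phi$ itself or, as in [1], its temporal relaxations. Our results use only the automaton and the time bound $T$ of $\phi$.

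## III. Problem Statement

### A. Motivation

Consider a finite MDP $M=(S,A,\Delta_M,R)$ with labeling $l:S\to2^{AP}$. The transition probabilities and rewards are unknown. For each $(s,a)$ we know a compact set $\mathcal U(s,a)$ of distributions that contains $\Delta_M(s,a,\cdot)$. This covers the intervals of [7]. It also covers [1], where one knows the feasible transitions and the *likely* ones, which have probability at least $1-\epsilon$.

An *environment* selects a distribution from $\mathcal U(s,a)$ after each action, possibly using the whole past. The true MDP is one environment. Policies may be randomized and history-dependent.

Suppose that a delivery drone may explore whenever it could still finish with probability $Pr_{des}$. After each stretch of good luck it spends the time it has gained, so it takes the same risk repeatedly. Good luck then no longer compensates for bad luck. We want to control this accumulated risk while rarely restricting the drone.

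### B. Temporal Logic Constraints During Learning

Each episode has $T$ steps and starts from an arbitrary physical state, with the automaton at $q_{init}$. It *satisfies the constraint* if the automaton has accepted by its end.

**Problem 1.** Given $\mathcal U$, $\phi$ and $Pr_{des}\in(0,1)$, compute action sets under which every learner satisfies the constraint with probability at least $Pr_{des}$ in each episode. The sets should interfere as little as possible with policies that are likely to finish on time.

## IV. Proposed Approach

**Definition 1 (Time-Product MDP).** As in [1], a product state $p=(s,q)$ moves to $(s',\delta(q,l(s)))$ when $s$ moves to $s'$. Let $P_{init}=S\times\{q_{init}\}$ and $F=S\times F_{\mathcal A}$, and let $\mathcal U(p,a)$ be the induced set of distributions. A time-product state is a pair $(p,k)$, where $k\le T$ is the number of steps *left*. An environment is *Markov* if its choice depends only on $(p,k,a)$.

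The set $F$ is never left. For a function $g$, write
$$\underline E_{p,a}\,g=\min_{P\in\mathcal U(p,a)}\sum_{p'}P(p')g(p').$$

**Definition 2 (Best Guarantee).** Let $f_0=\mathbf 1_F$ and
$$f_k(p,a)=\underline E_{p,a}f_{k-1},\qquad f_k(p)=\max_a f_k(p,a),\qquad f_{min}=\min_{p\in P_{init}}f_T(p).$$

This is robust dynamic programming [7], [11]. Backward induction gives three standard facts:

- The function $f_k$ is nondecreasing in $k$.
- Playing $a$ and then maximizing actions reaches $F$ within $k$ steps with probability at least $f_k(p,a)$ in every environment.
- The environment attaining the minima holds every policy that starts with $a$ to at most $f_k(p,a)$.

**Definition 3 (Open States).** Fix $\theta\in(0,1)$ and an integer *shift* $D\ge0$. For $p\notin F$ and $k>D$, let
$$K_k(p)=\{a: f_{k-D}(p,a)\ge1-\theta\}.$$
In all other cases let $K_k(p)=\emptyset$. The state $(p,k)$ is *open* if $K_k(p)\ne\emptyset$.

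We keep all actions in $K_k(p)$ and plan against the worst use of them. Let $v_0=\mathbf 1_F$, $g_k(p,a)=\underline E_{p,a}v_{k-1}$, and
$$v_k(p)=\begin{cases}\min_{a\in K_k(p)}g_k(p,a)&\text{if }(p,k)\text{ is open},\\ \max_{a\in A}g_k(p,a)&\text{otherwise},\end{cases}\tag{1}$$
$$Act_k(p)=\{a:g_k(p,a)\ge v_k(p)\}.\tag{2}$$
The set $Act_k(p)$ is nonempty, contains $K_k(p)$, and equals $A$ for $p\in F$.

We use the following notation throughout. At an open state $z$, the action $a^*(z)$ attains the minimum in (1). The Markov environment $e^*$ attains the minimum defining each $g_k(p,a)$. Finally,
$$\omega(D)=\max\{1-v_k(p):(p,k)\text{ open}\},$$
with $\omega(D)=0$ if no state is open.

**Lemma 1.** (a) Under any policy using (2), the process $v$ is a submartingale in every environment. (b) In $e^*$, it is a supermartingale as long as $a^*$ is executed at open states. (c) For all $p$ and $k$, $v_k(p)\ge(1-\omega(D))f_k(p)$.

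*Proof.* The conditional mean of the next value of $v$ is at least $g_k(p,a)$, with equality in $e^*$. So (a) follows from (2), and (b) from (1). For (c), use induction on $k$. At an open state, $v_k(p)\ge1-\omega(D)$. At any other state,
$$v_k(p)=\max_a\underline E_{p,a}v_{k-1}\ge(1-\omega(D))f_k(p).\qquad\blacksquare$$

The last time the learner acts freely is not a stopping time. We handle it by combining Bernstein's moment bound with Lindley's reflected walk [12], [13]. For $\sigma,B>0$ and $\eta\in(0,1)$, define
$$r(n,\eta)=\sigma\sqrt{2n\ln(2/\eta)}+\tfrac B3\ln(2/\eta).$$

**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le B$ and conditional variances at most $\sigma^2$. Then
$$\Pr\Big(\max_{1\le j\le n}(\xi_j+\dots+\xi_n)>r(n,\eta)\Big)<\eta.$$

*Proof.* Let $Y_0=0$ and $Y_i=\max(Y_{i-1}+\xi_i,0)$. Then $Y_n$ is at least the maximum in the statement. For $0<\lambda<3/B$, Bernstein's bound says that the conditional means of $e^{\pm\lambda\xi_i}$ are at most $e^\psi$, where
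$$\psi=\frac{\sigma^2\lambda^2}{2(1-\lambda B/3)}.$$
Since $\cosh(\lambda\max(y,0))\le\cosh(\lambda y)$, induction gives $E\cosh(\lambda Y_n)\le e^{n\psi}$. Hence $\Pr(Y_n>r)<2e^{n\psi-\lambda r}$. With $\ell=\ln(2/\eta)$ and $1/\lambda=B/3+\sigma\sqrt{n/(2\ell)}$, we have $\lambda r(n,\eta)-n\psi=\ell$. ∎

**Alg. 1: Offline pruning**

*Input:* the time-product MDP, $\mathcal U$, $Pr_{des}$, $\theta$.

1. Compute $f_k$ for all $k\le T$.
2. For $D=0,1,\dots,T$, compute (1) and (2).
3. Return the first $D$, with its action sets, for which $v_T\ge Pr_{des}$ on $P_{init}$.

**Alg. 2: Learning on the pruned MDP**

1. Start each episode at $((s,q_{init}),T)$, where $s$ is the current physical state.
2. At $(p,k)$, let the learner choose any action in $Act_k(p)$.
3. Update the learner. In Q-learning, maximize over the successor's pruned action set.

Alg. 1 evaluates $\underline E$ a total of $O(T^2|S||Q||A|)$ times and does not use the rewards.

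For a policy $\pi$ run without restrictions from $(p,k)$, say that it *misses the shortened deadline* if it is outside $F$ after $\max(k-D,0)$ steps. Let $\beta_D(\pi)$ be the supremum of the probability of this event over all environments.

**Theorem 1 (Constraint Satisfaction).**

(a) If $f_{min}\ge Pr_{des}$, then Alg. 1 returns a pruning. For every learner and environment, each episode of Alg. 2 then satisfies the constraint with probability at least $Pr_{des}$, conditionally on all earlier episodes.

(b) If $f_{min}<Pr_{des}$, no method gives this guarantee for all initial states and environments.

(c) Fix any shift $D$, starting state and environment. The probability that a policy $\pi$ ever selects a pruned action is at most $\beta_D(\pi)/\theta$.

*Proof.* For $D=T$ no state is open, so $v=f$ and Alg. 1 stops. By Lemma 1(a), an episode starting at $p$ ends in $F$ with conditional probability at least $v_T(p)\ge Pr_{des}$. This proves (a). The minimizing environment of Definition 2 proves (b).

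For (c), suppose that $\pi$ first selects a pruned action $a$ at $(p',j)$. Then $p'\notin F$. If $j\le D$, the shortened deadline has already been missed. Otherwise $a\notin K_j(p')$, so $f_{j-D}(p',a)<1-\theta$. From this moment on, replace the environment by the minimizing one for the shortened deadline. This does not change the probability of selecting a pruned action. Conditionally on that event, the shortened deadline is missed with probability at least $\theta$. ∎

The hypothesis of [1, Theorem 1] implies $f_{min}\ge Pr_{des}$. Indeed, its binomial sum bounds the success probability of one policy from below in every environment (see the coupling in the proof of Theorem 4).

**Remark 1 (Optimality).** Suppose that episode returns lie in $[0,\bar R]$, and let $J(\pi)$ be the expected return in the true MDP. Following $\pi$ until it first selects a pruned action, and using kept actions afterwards, is a policy of the pruned MDP. The optimal value of the pruned MDP is therefore at least
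$$\sup_\pi\big[J(\pi)-\bar R\,\beta_D(\pi)/\theta\big].$$
The supremum is over all policies of the unpruned problem. Q-learning converges to the optimal value of the pruned MDP under the usual conditions [14].

We next compare the pruning with arbitrary shields. A *shield* sees the history and the proposed action, and either executes that action or overrides it. It may use randomization and unlimited memory. A pruning is a shield that replaces pruned actions by kept ones. The comparisons below test shields only on deterministic policies, so they also cover the shields of [4], which see action distributions.

**Definition 4 (Good Shield).** In a fixed environment, a shield is *$(\eta,C,D)$-good* at $(p,k)$ if the following hold for every policy $\pi$ started there:

- The shielded run ends outside $F$ with probability at most $\eta$.
- The probability of at least one override is at most $C$ times the probability that the unshielded $\pi$ misses the shortened deadline.

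**Theorem 2 (Optimality in Every MDP).** Fix $D$ and $C\ge1$, and let $\theta=1/(12C)$. Suppose that in each Markov environment every open state admits an $(\eta,C,D)$-good shield. The shield may depend on the environment and the state. Then
$$\omega(D)\le15C\eta.$$
Consequently, Alg. 1 returns a shift of at most $D$ whenever $Pr_{des}\le(1-15C\eta)f_{min}$. If the transitions are known, the pruning with shift $D$ is $(15C\eta,12C,D)$-good at every open state.

*Proof.* Work in $e^*$ and start at an open state $z_0$ with $1-v(z_0)=\omega:=\omega(D)$. If there is no open state, the claim is trivial.

Let $u(z)$ be the least probability, in $e^*$, of being outside $F$ when $D$ steps are left. Let $u(z,a)$ be the same quantity when the first action is $a$. At an open state $z=(p,k)$,
$$u(z)\le u(z,a^*(z))\le1-f_{k-D}(p,a^*(z))\le\theta.$$
Give this state the *charge* $u(z,a^*(z))-u(z)\in[0,\theta]$. Charges are an unweighted form of the incurred risk in [4].

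Define $\pi$ as follows. At an open state it plays $a^*$ if the charges of the earlier open states sum to less than $4\theta$. In all other cases it minimizes $u(z,\cdot)$, or acts arbitrarily once at most $D$ steps are left. The charges of its $a^*$-steps total at most $5\theta$. By telescoping, the unshielded $\pi$ misses the shortened deadline with probability at most $u(z_0)+5\theta\le6\theta$. A good shield therefore overrides it with probability at most $6C\theta=1/2$.

Now consider the shielded run. Let $\tau$ be the first time at an open state at which either the earlier charges sum to at least $4\theta$ or the shield overrides. The shield decides before the transition, so $\tau$ is a stopping time. Before $\tau$, the action $a^*$ is executed at all open states. Put $\rho=\Pr(\tau=\infty)$.

At a finite $\tau$ we have $1-v\le\omega$. Lemma 1(b) and optional stopping give $\omega\le(1-\rho)\omega+\eta$, that is,
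$$\rho\,\omega\le\eta.\tag{3}$$

It remains to bound $\rho$ from below. Let $\Gamma$ be the total charge before $\tau$. The process $u$ minus the accumulated charge is a submartingale until $\tau$ or the shortened deadline, whichever comes first. Since $u\le\theta$ at a finite $\tau$,
$$E\Gamma\le\theta(1-\rho)+\rho.$$
If $\tau<\infty$ and there is no override, then $\Gamma\ge4\theta$. This event has probability at least $1/2-\rho$. Thus $4\theta(1/2-\rho)\le\theta(1-\rho)+\rho$, which gives $\rho\ge\theta/(1+3\theta)$. By (3),
$$\omega\le(12C+3)\eta\le15C\eta.$$
The remaining claims follow from Lemma 1 and Theorem 1(c). ∎

The constants do not depend on the horizon or the MDP, and irrecoverable failure states are allowed. With unknown transitions, one pruning serves all models, and its interference is measured by the worst-case quantity $\beta_D$.

To obtain an explicit shift, we assume that the task can always be completed eventually.

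**Assumption 1.** There is a finite nonnegative function $W$, zero on $F$, such that for $p\notin F$,
$$W(p)=\min_aW(p,a),\qquad W(p,a)=1+\max_{P\in\mathcal U(p,a)}\sum_{p'}P(p')W(p').$$

Here $W$ is the worst-case expected completion time. Value iteration from zero increases to such a function whenever some policy has bounded expected completion time over all states and environments. This holds in [1], where a path of likely transitions leads from every state to $F$.

Let $\sigma^2$ and $B$ be positive upper bounds on the variance and the range of $W(p')$ under each $P\in\mathcal U(p,a)$. Let $H$ be the least integer with $f_H\ge1-\theta$ everywhere. Markov's inequality gives $H\le\max_pW(p)/\theta$.

Our lower bounds use the following example.

**Definition 5 (Corridor).** Fix $\epsilon\in(0,1/2)$ and put $\mu=1-2\epsilon$. The corridor has cells $0,\dots,2T+1$. Cell 0 is accepting, and cell 1 surely leads to cell 0. In a cell $x\ge2$, the action *out* surely leads to $x+1$. The action *in* leads to $x-1$ with probability $1-\epsilon$ and slips to $x+1$ otherwise. Moves beyond the last cell stay there.

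Let $\Phi$ be the standard normal distribution function, and let $\zeta(x)=\Phi^{-1}(1-x)$.

**Theorem 3 (Size of the Shift).**

(a) Under Assumption 1, $\omega(D)\le\eta$ whenever
$$D\ge r(n,\eta)+r(n,1-\theta),\qquad n=\min(T,D+H).\tag{4}$$
If also $Pr_{des}\le(1-\eta)f_{min}$, Alg. 1 returns a shift of at most $D$.

(b) Fix $\epsilon,\eta\in(0,1/2)$ and $C>1$. There are MDPs with known transitions, $\sigma^2=4\epsilon(1-\epsilon)/\mu^2$, $B=2/\mu$ and a state $p_0$ with $f_T(p_0)=1$, for which any shields that are $(\eta,C,D_T)$-good at $(p_0,T)$ satisfy
$$\liminf_{T\to\infty}\frac{D_T}{\sigma\sqrt T}\ge\zeta(2\eta)-\zeta\Big(\frac1{2C}\Big).$$

*Proof.* (a) At each step, let $\xi$ be the next value of $W$ minus its conditional mean. These differences satisfy the conditions of Lemma 2 and vanish after acceptance. We first show that
$$a\in K_j(p),\ j\le n\quad\Longrightarrow\quad W(p,a)\le j-r(n,\eta).\tag{5}$$

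Put $m=j-D$. Play $a$ and then maximize $f$ for the deadline $m$, in the environment attaining the maxima in Assumption 1. This succeeds with probability at least $1-\theta$. If it succeeds after $i\le m$ steps, telescoping gives
$$0\ge W(p,a)-i+\xi_1+\dots+\xi_m.$$
If $W(p,a)>m+r(n,1-\theta)$, Lemma 2 applied to $-\xi$ shows that this event has probability less than $1-\theta$, a contradiction. Together with (4), this proves (5).

Now start at an open state $(p,k)$ in $e^*$. Play $a^*$ at open states and minimize $W(\cdot,a)$ at the other non-accepting states. By Lemma 1(b), the failure probability is at least $1-v_k(p)$.

On a failing run, let $(p',j)$ be the last open state. Every non-accepting state with $D+H$ steps left is open, so $j\le\min(k,n)$. By telescoping and (5),
$$0<W(\text{final state})\le-r(n,\eta)+(\text{sum of the last $j$ differences}).$$
By Lemma 2, applied to the last $\min(k,n)$ differences, this has probability less than $\eta$. Hence $\omega(D)\le\eta$. The claim about Alg. 1 follows from Lemma 1(c).

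(b) Add to the corridor a state $p_0$ with a deterministic jump to each cell $1,\dots,T$. Actions can be duplicated so that all states have the same action set. Assumption 1 holds with increments $w_x=W(x)-W(x-1)$ given by
$$w_1=1,\qquad w_{2T+1}=\frac1{1-\epsilon},\qquad w_x=\frac{1+\epsilon w_{x+1}}{1-\epsilon}\quad(2\le x\le2T).$$
All of them lie in $(0,1/\mu]$, which gives the stated $\sigma$ and $B$. Coupling two runs through the same slips shows that always playing *in* is optimal in the corridor for every deadline.

Suppose that $D_T/(\sigma\sqrt T)\to y<\zeta(2\eta)-\zeta(1/(2C))$ along a subsequence. Choose $y'$ with $y+\zeta(1/(2C))<y'<\zeta(2\eta)$. Let $\pi$ jump to $x=\lfloor\mu(T-y'\sigma\sqrt T)\rfloor$ and then play *in*.

The last cell is out of reach during the episode, so we may compute on the half-line. There, the times needed to descend one cell are i.i.d. with mean $1/\mu$ and variance $\sigma^2/\mu$. By the central limit theorem, $\pi$ misses the shortened deadline with limiting probability $1-\Phi(y'-y)<1/(2C)$.

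A good shield must therefore allow the jump with probability greater than $1/2$. After the jump, even optimal play fails with limiting probability $1-\Phi(y')>2\eta$. The shielded run thus fails with probability greater than $\eta$ for large $T$, a contradiction. ∎

**Remark 2.** Condition (4) always holds for $D=\lceil r(T,\eta)+r(T,1-\theta)\rceil$. With $\theta=1/C$, the resulting pruning is $(\eta,C,D)$-good on the instances in (b). Since $\zeta(2\eta)\sim\sqrt{2\ln(1/\eta)}$, both bounds equal
$$(1+o(1))\,\sigma\sqrt{2T\ln(1/\eta)}$$
as $T\to\infty$ and then $\eta\to0$. A union bound over time would give $\ln(T/\eta)$ in place of $\ln(1/\eta)$.

Condition (4) also has a solution that does not depend on $T$, namely $D=O(1+\sigma\sqrt{H\ell}+(\sigma^2+B)\ell)$ with $\ell=\ln(2/\min(\eta,1-\theta))$.

Finally, we determine what the algorithm of [1] guarantees. Let $d(p)$ be the least number of likely transitions from $p$ to $F$. As in [8], we measure it in the product MDP, since [1, Lemma 1] needs it to be finite at all times. Assume, as [1] does, that $d$ is finite and grows by at most one per transition.

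Let $I_1,I_2,\dots$ be i.i.d. Bernoulli($\epsilon$) variables and $N_k=I_1+\dots+I_k$. For a local risk level $\alpha\in(0,1)$, put
$$m_k=\min\{i\ge0:\Pr(N_k\le i)\ge1-\alpha\},\qquad h_k=k-2m_k.$$
With $k$ steps left, the algorithm of [1] keeps an action exactly when all its feasible successors have $d\le h_{k-1}$. If none is kept, it takes a *go-to* action, which reduces $d$ with probability at least $1-\epsilon$. Its hypothesis is that $d\le h_T$ on $P_{init}$.

Let $G(T,\alpha)$ be the infimum of its satisfaction probability over all such instances and all learners. The main theorem of [1] asserts a probability of at least $1-\alpha$. Its proof conditions on the last time a kept action is used, but that event depends on later transitions.

**Theorem 4 (Sharp Guarantee of Binomial Pruning).** Fix $\epsilon\in(0,1/2)$, and let $L=8\mu^{-2}\ln(1/\alpha)+2/\mu$. For $T>L$,
$$\Pr(N_k\le m_k\ \ \forall k\le T)\ \le\ G(T,\alpha)\ \le\ \Pr(N_k\le m_k+L\ \ \forall k\le T).\tag{6}$$
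If $\alpha_T\ln T\ln\ln T\to c\in(0,\infty]$, then $G(T,\alpha_T)\to e^{-c}$. In particular, $G(T,\alpha)\to0$ for every fixed $\alpha$.

*Proof.* **Lower bound in (6).** Attach $I_k$ to the step taken with $k$ steps left. Couple it with the transition so that a go-to step with $I_k=0$ reduces $d$.

On a failing run, let $k$ be the number of steps left just after the last kept action, with $k=T$ if there was none. At that moment $d\le h_k$. The final distance is positive and at most $h_k-k+2N_k=2(N_k-m_k)$. Hence $N_k>m_k$.

**Upper bound in (6).** Hoeffding's inequality gives $h_k\ge\mu k-\sqrt{2k\ln(1/\alpha)}$, so $h_k\ge2$ for $k>L$. Also $|h_k-h_{k-1}|=1$, because $m_k-m_{k-1}\in\{0,1\}$.

Use the corridor, starting in cell $h_T$. It arises in the setting of [1] by labeling that cell $Start$, labeling cell 1 $Goal$, and taking the task "either $Start$ is false initially, or $Goal$ is visited by time $T$". The step from cell 1 to cell 0 is the automaton reading $Goal$. All other initial states have distance 1, so the hypothesis holds on all of $P_{init}$.

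Let the learner play *out* whenever it is kept. Greedy Q-learning does this in its first episode if its initial table prefers *out*. Let $X_k$ be the cell with $k$ steps left. Until cell 1 is reached,
$$X_k\equiv k\pmod2,\qquad X_{k-1}\ge X_k-1+2I_k,\qquad X_k\ge h_k.$$
The first two statements are immediate, and the third follows by induction. If *out* is kept, then $X_{k-1}=X_k+1\ge h_{k-1}$. Otherwise $X_k+1>h_{k-1}$, and parity gives $X_k-1\ge h_{k-1}$.

On a successful run, cell 1 is first reached with some number $j\ge1$ of steps left. (Parity excludes $j=0$, so it does not matter whether the final label is read.) Then $h_j\le1$, so $j\le L$. For $j\le k\le T$,
$$1=X_j\ge h_k-(k-j)+2(N_k-N_j).$$
Thus $N_k\le m_k+N_j\le m_k+L$. For $k<j$, we have $N_k\le L$ directly.

**Asymptotics.** Put $Z_k=(N_k-\epsilon k)/\sqrt{k\epsilon(1-\epsilon)}$, $\lambda=\ln\ln T$, and
$$y_T(x)=\frac{2\lambda+\frac12\ln\lambda-\frac12\ln(4\pi)+x}{\sqrt{2\lambda}}.$$
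We use two classical results. The Darling–Erdős theorem [15] states that
$$\Pr\Big(\max_{1\le k\le T}Z_k\le y_T(x)\Big)\to\exp(-e^{-x}).\tag{7}$$
Cramér's theorem [16, Ch. XVI] states that $\Pr(Z_k>y)\sim1-\Phi(y)$ when $k\to\infty$ and $0\le y=o(k^{1/6})$. Hence, uniformly in $k>\ln T$,
$$\Pr(Z_k>y_T(x))\sim\frac{e^{-x}}{\ln T\ln\ln T}.$$

Let $c<\infty$, $x_0=-\ln c$ and $\kappa>0$. For large $T$ and all $k>\ln T$, the standardized value of $m_k$ therefore lies between $y_T(x_0-\kappa)$ and $y_T(x_0+\kappa)$.

The indices $k\le\ln T$ affect the left side of (6) by at most $\alpha_T\ln T\to0$. By (7), its lower limit is at least $\exp(-ce^{\kappa})$.

For $k>\ln T$ we have $L/\sqrt k=o(\lambda^{-1/2})$. The right side of (6) is thus eventually at most
$$\Pr\Big(\max_{\ln T<k\le T}Z_k\le y_T(x_0+2\kappa)\Big).$$
By (7) at horizon $\lfloor\ln T\rfloor$, the maximum over $k\le\ln T$ is $o(\sqrt\lambda)$ in probability. So this bound tends to $\exp(-ce^{-2\kappa})$. Letting $\kappa\to0$ proves the claim for finite $c$.

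The right side of (6) is nonincreasing in $\alpha$. Comparison with arbitrarily large finite $c$ gives the case $c=\infty$. ∎

## V. Numerical Results

The failure in Theorem 4 already occurs at short horizons. We use the corridor with $\epsilon=0.1$ and two thresholds from the experiments of [1]. All values are computed in closed form, and Alg. 1 uses $\theta=1/2$.

| $Pr_{des}$ | $T$ | Start cell | Binomial bound of [1] | Success under [1], preferring *out* | Guarantee of Alg. 1 |
|---|---|---|---|---|---|
| 0.7 | 10 | 8 | 0.736 | 0.689 | 0.780 |
| 0.5 | 16 | 14 | 0.515 | 0.435 | 0.552 |

In Case 1, $m_k=0$ for $k\le3$ and $m_k=1$ for $4\le k\le10$. The first six actions are forced. If none slips, the learner moves out to cell 3 and then succeeds with probability $0.9^2$. After one slip it succeeds with probability $0.9^3$, and after two it fails. The total is
$$0.9^6\cdot0.9^2+6\cdot0.1\cdot0.9^5\cdot0.9^3=1.6\cdot0.9^8<0.7.$$
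In Case 2, nine actions are forced, and the same count gives $1.9\cdot0.9^{14}<0.5$.

With $D=0$, our pruning would allow *out* in cell 6 with eight steps left. Its guarantees would be at most $1.2\cdot0.9^8$ and $1.8\cdot0.9^{14}$, so Alg. 1 rejects this shift. It returns $D=1$, with guarantees $1.63\cdot0.9^7$ and $2.17\cdot0.9^{13}$.

## VI. Conclusion

We gave a memoryless pruning that enforces a bounded TL constraint in every episode whenever the prior information allows it. For known transitions, its trade-off between risk and interference is within absolute constants of that of any shield. When completion times have bounded fluctuations, its deadline shift is of order at most $\sqrt T$, with the optimal leading constant at small risk. We also showed that the $T$ local tests of [1] accumulate as much risk as $\ln T\ln\ln T$ independent ones.

The best constants in Theorem 2 remain open, as does the optimal trade-off in each individual MDP with uncertain transitions.
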